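# VECTOR LATTICES WITHOUT ORDER CONTINUOUS FUNCTIONALS IN WHICH THE EQUIVARIANT HAHN-BANACH THEOREM HOLDS FOR ALL AMENABLE GROUPS AND ALL FREE ACTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Boccuto proved equivariant Hahn-Banach theorems for amenable groups and operators with values in a Dedekind complete ρ-space. We show that this condition on the range is far from necessary. Every Dedekind complete vector lattice is a regular sublattice of another one, $R$, with three properties. No ideal of $R$ has a nonzero order continuous functional. A prescribed countably infinite group acts freely and ergodically on $R$. For an arbitrary group action on $R$ by positive operators, the equivariant Hahn-Banach theorem holds exactly when all stabilizers are amenable. There are super Dedekind complete lattices with these properties in ZFC and, assuming Jensen's principle ◇, one which also has the $d$-property. We deduce sandwich, duality and Kuhn-Tucker-type theorems.

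2020 Mathematics Subject Classification: 46A22, 46A40, 43A07, 06E10, 03E05.

Keywords: vector lattice, ρ-space, equivariant operator, amenability, Hahn-Banach theorem, complete Boolean algebra, club guessing, Kuhn-Tucker theorem.

## 1. Introduction

The Hahn-Banach-Kantorovich theorem holds for operators with values in any Dedekind complete vector lattice $R$, and it underlies the subdifferential calculus and duality theory of convex operators (see, e.g., [13]). When a convex problem has a group of symmetries, one wants subgradients and multipliers which respect them. For amenable groups, invariant operators exist with no further condition on $R$ (see [2]). Equivariant operators are harder to find, because the group also moves the range. Boccuto obtained them in [3] and [4] when $R$ is a ρ-space, a condition which supplies enough order continuous functionals on order dense ideals, and he asked about general Dedekind complete ranges.

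In this paper we ask whether the validity of these theorems forces $R$ to resemble a ρ-space. We show that it does not. We construct lattices with no nonzero order continuous functional on any ideal, in which the equivariant Hahn-Banach theorem holds for every action of every amenable group. It also holds for every free action of every group, amenable or not, which is false for the ρ-space $L^0[0,1]$. These lattices carry free ergodic actions, and every Dedekind complete vector lattice embeds regularly in one of them. So no nontrivial condition inherited by regular sublattices is necessary for the theorems. Assuming ◇, we also give a super Dedekind complete example with the $d$-property, so that it can serve as both domain and range in the order continuous theorems of [4]. We do not claim that every Dedekind complete range will do.

Two weaker kinds of example follow from earlier work. For one fixed group, the equivariant injective envelopes of Hamana [7] and of Hadwin and Paulsen [6] give lattices in which the theorem holds for one action. In the measurable case, Zimmer's amenable actions [17] do the same. Rigid complete Boolean algebras (see, e.g., [14]) give lattices in which no automorphism moves any band. Here one lattice, with an ergodic action, works for all actions at once. We alternate injective envelopes with steps which destroy unwanted automorphisms. The use of ladders on disjoint stationary sets for this purpose goes back to Shelah [14], and the chain condition argument adapts that of [15]. The example under ◇ follows the method of Jensen [9], in the translation invariant form of Kanovei and Lyubetsky [10].

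## 2. Preliminaries

Let $R\ne\{0\}$ be a Dedekind complete vector lattice. Groups are discrete, and they act on vector lattices by positive linear operators, hence by lattice automorphisms. A *$G$-space* is a real vector space $X$ with a linear action of $G$. A map $U$ is *equivariant* iff $U(gx)=gU(x)$ for all $g$ and $x$. We do not require $R\subset X$. For a given action of $G$ on $R$, we consider the following statement.

**HB$(G,R)$.** *For every $G$-space $X$ and every equivariant sublinear $p:X\to R$ there is an equivariant linear $L:X\to R$ with $L\le p$.*

We identify $R$ with an order dense ideal of $C_\infty(K)$, where $K$ is the Stone space of the algebra of bands of $R$. We identify this algebra with that of the clopen subsets of $K$. An action on $R$ induces an action on $K$, and there are weak units $w_g\in C_\infty(K)$ with
$$(gr)(t)=w_g(t)\,r(g^{-1}t)\quad\text{whenever } 0<w_g(t)<\infty \tag{1}$$
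(see, e.g., [12]). The *stabilizers* are the groups $G_t=\{g:gt=t\}$, $t\in K$. The action is *free* iff they are all trivial, and *ergodic* iff $\{0\}$ and $R$ are the only invariant bands. On the space $l_b(G,R)$ of order bounded functions we use the action
$$(g*f)(k)=g\big(f(g^{-1}k)\big). \tag{2}$$

The extended dual $R^\rho$ consists of the order continuous real functionals on order dense ideals of $R$, two being identified when they agree on an order dense ideal. The lattice $R$ is a *ρ-space* iff the evaluation map $R\to R^{\rho\rho}$ is one-to-one. If $R^\rho=\{0\}$, then no nonzero band of $R$ is a ρ-space.

A Dedekind complete lattice $X$ is *super Dedekind complete* iff every existing supremum is the supremum of a countable subset. It has the *$d$-property* iff, whenever $a_{i,j}\downarrow_j0$ for each $i\in\mathbb N$, some sequence $(a_{i,k(i)})_i$ is order bounded. If $X$ has both properties, then every order bounded linear operator $X\to R$ is order continuous [4, Remark 1].

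We now fix some Boolean terminology (see [11]). Two elements *meet* iff their infimum is nonzero. Let $A$ be a subalgebra of $B$, and let $b\in B$.

- A *reduct* of $b$ in $A$ is a nonzero $a\in A$ such that every nonzero $a'\le a$ in $A$ meets $b$.
- The element $b$ is *full over $A$* iff it meets every nonzero element of $A$.
- The subalgebra $A$ is *regular* iff every nonzero element of $B$ has a reduct in $A$. Equivalently, the inclusion preserves all existing suprema. Regular sublattices are defined by the latter condition.

A reduct of a reduct of $b$, taken in a smaller subalgebra, is a reduct of $b$.

Let $\Gamma$ be a countably infinite group. A *$\Gamma$-algebra* is a Boolean algebra $A$ on which $\Gamma$ acts by automorphisms. For finite $F\subset\Gamma$ we write $a_F=\bigwedge_{g\in F}ga$. We call $A$ *recurrent* iff, for all nonzero $a,b$, the element $a$ meets $gb$ for infinitely many $g$. We call $A$ *injective* iff every equivariant homomorphism into $A$, defined on an invariant subalgebra of a $\Gamma$-algebra, has an equivariant extension to the whole algebra. We give $A^\Gamma$ the action (2), and identify $A$ with the constants.

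**Remark 1.** We use three known results.

(a) (Sikorski, see [11].) A homomorphism from a subalgebra into a complete Boolean algebra extends to the whole algebra. Also, homomorphisms $\varphi_1,\varphi_2$ defined on two subalgebras have a common extension to the subalgebra which these generate, provided that $a_1\wedge a_2=0$ implies $\varphi_1(a_1)\wedge\varphi_2(a_2)=0$.

(b) (Frolík [5].) The fixed points of a homeomorphism of the Stone space of a complete Boolean algebra form a clopen set.

(c) (Shelah's club guessing theorem, see [1, Section 2].) Let $\lambda\ge\aleph_2$ be regular, and let $S\subset\lambda$ be a stationary set of ordinals of countable cofinality. There are cofinal sets $\Lambda_\delta\subset\delta$ of order type $\omega$, for $\delta\in S$, such that every closed unbounded subset of $\lambda$ contains some $\Lambda_\delta$. This is a theorem of ZFC.

The next result is the Boolean form of the equivariant injective envelope (see [6, 7]).

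**Proposition 2.1.** *Let $A$ be a $\Gamma$-algebra with completion $\hat A$. Then $\hat A^\Gamma$ is injective. It has an invariant subalgebra $A^+$ which is complete and injective, contains $A$ as a regular subalgebra, and is recurrent if $A$ is.*

P r o o f. Put $P=\hat A^\Gamma$. Equivariant homomorphisms $\varphi$ into $P$ correspond to arbitrary homomorphisms $\varphi_1$ into $\hat A$, through $\varphi(a)(k)=k\varphi_1(k^{-1}a)$. So $P$ is injective by Remark 1(a).

Call an extension of a $\Gamma$-algebra *essential* iff each of its nonzero invariant ideals contains a nonzero element of the smaller algebra. Let $A^+$ be a maximal essential extension of $A$ inside $P$. Let $J$ be an invariant ideal of $P$, maximal with $J\cap A^+=\{0\}$. Then $P/J$ is essential over $A^+$, and hence over $A$. The inclusion $A^+\to P$ extends equivariantly to $P/J$. The extension is one-to-one, and its range is $A^+$ by maximality. Thus $A^+$ is an equivariant retract of $P$, so it is complete and injective.

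For $0\ne b\in A^+$ there are $0\ne a\in A$ and a finite $F$ with $a\le\bigvee_{k\in F}kb$. If $b$ had no reduct in $A$, then no $kb$ would have one. We could then shrink $a$ to a nonzero element disjoint from all $kb$, $k\in F$, which is impossible. So $A$ is regular. Finally, let $a',F'$ correspond in the same way to $b'$. If $a$ meets $ga'$, then $b$ meets $k^{-1}gk'b'$ for some $k\in F$ and $k'\in F'$. So recurrence passes to $A^+$. □

Let $B$ be a complete Boolean algebra with Stone space $K$. A *retraction* is a Boolean homomorphism $\pi:\mathcal P(K)\to B$ which fixes every clopen set. We call it *natural* iff $\pi(hY)=h\pi(Y)$ for every $Y\subset K$ and **every** homeomorphism $h$ of $K$. If $\Gamma$ acts on $B$, we say that $h$ is *locally in $\Gamma$* iff the sets
$$Z_g=\{t\in K:h^{-1}t=g^{-1}t\},\qquad g\in\Gamma,$$
have dense union. These sets are clopen by Remark 1(b).

**Proposition 2.2.** *If every homeomorphism of $K$ is locally in $\Gamma$, then every $\Gamma$-equivariant retraction is natural.*

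P r o o f. We have $hY\cap Z_g=gY\cap Z_g$ for all $Y\subset K$. Hence
$$\pi(hY)\cap Z_g=\pi(gY)\cap Z_g=g\pi(Y)\cap Z_g=h\pi(Y)\cap Z_g .$$
Two clopen sets which agree on a dense set are equal. □

## 3. The main results

We first show that a natural retraction can take the place of order continuous functionals.

**Theorem 3.1.** *Suppose that the Stone space $K$ of $R$ has a natural retraction, and let $G$ be any group acting on $R$. Then* HB$(G,R)$ *holds if and only if all stabilizers are amenable.*

P r o o f. For $t\in K$, the family $\mathcal U_t=\{Y:t\in\pi(Y)\}$ is an ultrafilter on $K$ which contains every neighbourhood of $t$. The map $t\mapsto\mathcal U_t$ is continuous, and $\mathcal U_{ht}=h\,\mathcal U_t$ for every homeomorphism $h$. Hence, if $\Phi$ is a locally bounded real function on an open set $O$, then $\Phi^\pi(t)=\lim_{\mathcal U_t}\Phi$ is continuous on $O$. The operation $\Phi\mapsto\Phi^\pi$ is linear, positive and multiplicative. It fixes continuous functions, and it commutes with homeomorphisms and with restriction to open sets.

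Assume that the stabilizers are amenable. Choose a point $s$ in each orbit, and a left invariant mean $m_s$ on $G_s$, regarded as a mean on $G$. The formula $m_{gs}(\varphi)=m_s(k\mapsto\varphi(gk))$ then defines means $m_t$ for all $t\in K$, and it remains valid for all $s\in K$.

Let $f\in l_b(G,R)$, say $|f(k)|\le e$ for all $k$. On the dense open set $O=\{e<\infty\}$ put
$$\Phi_f(t)=m_t\big(k\mapsto f(k)(t)\big).$$
Then $|\Phi_f^\pi|\le e$ on $O$, so $\Phi_f^\pi$ extends uniquely to an element $Mf\in R$, which does not depend on $e$. The operator $M$ is linear and positive, and it sends the constant function $r$ to $r$. By (1), we have $\Phi_{g*f}(t)=w_g(t)\Phi_f(g^{-1}t)$ on the dense open set $gO\cap\{0<w_g<\infty\}$. Therefore $M(g*f)=gMf$.

Now let $p:X\to R$ be equivariant and sublinear. The Hahn-Banach-Kantorovich theorem gives a linear $L_0\le p$. Put $f_x(k)=kL_0(k^{-1}x)$. Then $-p(-x)\le f_x(k)\le p(x)$ and $f_{gx}=g*f_x$. So $L(x)=Mf_x$ is linear and equivariant, and $L\le p$.

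Conversely, assume HB$(G,R)$. Applying it to $p(f)=\bigvee_kf(k)$ on $l_b(G,R)$, we get an equivariant linear $M$ with $\bigwedge_kf(k)\le Mf\le\bigvee_kf(k)$. Let $H$ be a finitely generated subgroup of some $G_t$. By Remark 1(b), $H$ fixes pointwise a clopen neighbourhood of $t$. By (1), it acts on the corresponding band by multiplications, so its commutator subgroup $H'$ acts trivially there.

Choose $r\ge0$ in this band and $s\in K$ with $0<r(s)<\infty$. Then $\varphi\mapsto M(\varphi(\cdot)r)(s)/r(s)$ is a mean on $G$ invariant under left translations by $H'$. Since $H'$ acts freely on $G$, it is amenable. Hence $H$ is amenable, and so is $G_t$. □

We now turn to the main construction.

**Theorem 3.2.** *Let $E\ne\{0\}$ be a Dedekind complete vector lattice and $\Gamma$ a countably infinite group. There is a Dedekind complete vector lattice $R=C_\infty(K)$, containing $E$ as a regular sublattice, such that:*

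(a) *$\Gamma$ acts freely and ergodically on $R$;*

(b) *no ideal of $R$ has a nonzero order continuous real functional, so that $R^\rho=\{0\}$;*

(c) *for every action of every group $G$ on $R$,* HB$(G,R)$ *holds if and only if all stabilizers are amenable. In particular, it holds if $G$ is amenable or the action is free.*

*If $E=\mathbb R$, then $R$ can be taken super Dedekind complete.*

P r o o f. Let $A_0$ be the free product of copies of the band algebra of $E$, indexed by $\Gamma$ and permuted by left translation. Each copy is regular in $A_0$. Since each element involves finitely many copies, $A_0$ is recurrent.

Let $\kappa$ be an infinite cardinal which bounds the sizes of the antichains (disjoint families of nonzero elements) of $A_0$. If $E=\mathbb R$, then $A_0=\{0,1\}$ and we take $\kappa=\aleph_0$. Choose an infinite $\mu\ge|A_0|$ with $\mu^\kappa=\mu$, and put $\lambda=\mu^+$. Split the ordinals of cofinality $\omega$ below $\lambda$ into disjoint stationary sets $S_{\alpha,\zeta}$, where $\alpha<\lambda$ and $\zeta<\mu$ (see [8, Chapter 8]). Fix sets $\Lambda_\delta$ on each of them as in Remark 1(c).

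*The construction.* We define an increasing chain of $\Gamma$-algebras $A_\alpha$, $\alpha<\lambda$, of size at most $\mu$. For a limit ordinal $\gamma$, put $A_{<\gamma}=\bigcup_{\alpha<\gamma}A_\alpha$. A *pattern* is a sequence $(a_{n,1},\dots,a_{n,k_n})_{n<\omega}$ of finite partitions of unity. Once $A_\alpha$ is defined, we list its patterns as $\sigma_{\alpha,\zeta}$, $\zeta<\mu$.

At a successor step, let $\mathbb F_\alpha$ be the free Boolean algebra on new generators $gy_\alpha$, $g\in\Gamma$. Put
$$A_{\alpha+1}=(A_\alpha\otimes\mathbb F_\alpha)^+,$$
where $\otimes$ is the free product. Every nonzero element of $\mathbb F_\alpha$ is full over $A_\alpha$. We will often use the following immediate fact.

**3.2.1)** *Let $\gamma_1<\dots<\gamma_{k+1}$ be limit ordinals, and let $u_i\in A_{<\gamma_{i+1}}$ be full over $A_{<\gamma_i}$ for $i\le k$. Then $u_1\wedge\dots\wedge u_k$ is full over $A_{<\gamma_1}$.*

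Call $\delta\in S_{\alpha,\zeta}$ *active* iff $\Lambda_\delta$ consists of limit ordinals greater than $\alpha$. At every other limit ordinal put $A_\delta=A_{<\delta}$.

Let $\delta\in S_{\alpha,\zeta}$ be active, and write $\sigma_{\alpha,\zeta}=(a_{n,j})$. List $\Lambda_\delta$ as
$$\beta_{0,1}<\dots<\beta_{0,k_0}<\beta_{1,1}<\dots<\beta_{1,k_1}<\cdots,$$
and put
$$D_n=A_{<\beta_{n,1}},\qquad y_{n,j}=y_{\beta_{n,j}},\qquad e_n=\bigvee_{j=1}^{k_n}(a_{n,j}\wedge y_{n,j}),\qquad z_n=\bigwedge_{m<n}e_m .$$
Then $e_n\in D_{n+1}$ and $z_n\in D_n$. Since $(e_n)_F\ge\bigwedge_j(y_{n,j})_F$, the element $(e_n)_F$ is full over $D_n$ for every finite $F$.

Consider the algebra of sequences in $A_{<\delta}$ modulo eventual equality, with the termwise action. Let $z$ be the class of $(z_n)$. We define $A_\delta$ as the invariant subalgebra generated by $z$ and the constants $A_{<\delta}$.

An element of $A_\delta$ is *basic of level $n$* iff it has the form
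$$a\wedge z_F,\qquad 0\ne a\in D_n,\quad a\le(z_n)_F .$$

**3.2.2)** *Such an element is nonzero, has $a$ as a reduct in $D_n$, and is basic of every higher level, with the same $F$. Every nonzero element of $A_\delta$ lies above a basic one.*

Indeed, fullness gives $a\wedge(z_m)_F\ne0$ for all $m\ge n$. So $a\wedge z_F\neq0$, and the same applies to any nonzero $a'\le a$ in $D_n$. Replacing $a$ by $a\wedge(z_m)_F$ raises the level to $m$.

Every nonzero element lies above a nonzero $c\wedge z_F\wedge(\neg z)_{F'}$ with $c\in A_{<\delta}$. Choose $n$ with $c\in D_n$ and $a=c\wedge(z_n)_F\wedge(\neg z_n)_{F'}\ne0$. Since $z\le z_n$, the basic element $a\wedge z_F$ lies below the given one. This proves 3.2.2).

In particular, two basic elements $a\wedge z_F$ and $a'\wedge z_{F'}$ of the same level meet whenever $a$ meets $a'$.

*Regularity, recurrence and antichains.* We prove the next three claims by simultaneous induction on $\alpha$.

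**3.2.3)** *$A_\alpha$ is recurrent, and each earlier $A_\beta$ is regular in it.*

For nonzero $u,u'\in\mathbb F_\alpha$, the elements $u$ and $gu'$ meet for all but finitely many $g$. So $A_\alpha\otimes\mathbb F_\alpha$ is recurrent, and Proposition 2.1 gives the successor step. Both properties pass to unions. At active ordinals they follow from 3.2.2), since translates of basic elements are basic of the same level.

**3.2.4)** *Each nonzero $b\in A_\alpha$ has a reduct in $A_{<\gamma}$ for all but finitely many limit ordinals $\gamma\le\alpha$.*

At a successor, apply the induction hypothesis to a reduct of $b$ in the preceding algebra. Inactive limits are immediate. At an active $\delta$ we may assume that $b=a\wedge z_F$ is basic of level $n$. The induction hypothesis for $a$ covers the ordinals $\gamma\le\beta_{n,1}$.

Let $\beta_{m,1}<\gamma\le\beta_{m+1,1}$ with $m\ge n$. Raise the level of $b$ to $m$, and put
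$$r=a\wedge\bigwedge\{(y_{m,j})_F:\beta_{m,j}<\gamma\}.$$
This is a nonzero element of $A_{<\gamma}$. If $0\ne c\le r$ in $A_{<\gamma}$, then $c'=c\wedge\bigwedge_j(y_{m,j})_F$ is nonzero by 3.2.1). So $c'\wedge z_F$ is basic of level $m+1$, and it lies below $c\wedge b$. Thus $r$ is a reduct of $b$. The only remaining ordinal is $\gamma=\delta$, and 3.2.4) follows.

**3.2.5)** *Antichains of $A_\alpha$ have size at most $\kappa$, and $|A_\alpha|\le\mu$.*

The bound on antichains is preserved by free products with a countable algebra, by completions, by countable powers and by subalgebras. Together with $\mu^\kappa=\mu$, this gives the successor step. The bound on the size is clear at limits. At an active ordinal, among $\kappa^+$ basic elements there are $\kappa^+$ of the same level, and two of these meet.

Let $\delta$ be an inactive limit, and suppose that $\mathcal X\subset A_{<\delta}$ is an antichain of size $\kappa^+$. If $\operatorname{cf}\delta\ne\kappa^+$, then $\kappa^+$ of its members lie in one earlier algebra, which is impossible. So $\operatorname{cf}\delta=\kappa^+$.

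For each $\beta<\delta$ choose a maximal disjoint family of reducts in $A_\beta$ of members of $\mathcal X$. It has size at most $\kappa$. Hence there is $\varphi(\beta)<\delta$ such that every reduct in $A_\beta$ of a member of $\mathcal X$ meets a member of $\mathcal X\cap A_{\varphi(\beta)}$.

Choose limit ordinals $\gamma_0<\gamma_1<\cdots$ below $\delta$, each closed under $\varphi$. Their supremum $\gamma$ is less than $\delta$, so there is $b\in\mathcal X\setminus A_\gamma$. By 3.2.4), $b$ has a reduct $r$ in some $A_{<\gamma_i}$. Then $r$ meets some $b'\in\mathcal X\cap A_{<\gamma_i}$. So $r\wedge b'$ meets $b$, although $b'\neq b$. This contradiction proves 3.2.5).

Put $B=A_{<\lambda}$. Since $\lambda>\kappa^+$, every antichain of $B$ has size at most $\kappa$. It therefore lies in a complete regular subalgebra $A_{\alpha+1}$, and has a supremum in $B$. Thus $B$ is complete. It is also recurrent. Let $K$ be its Stone space.

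**3.2.6)** *$B$ is injective.*

For successor ordinals $\alpha$ we construct equivariant homomorphisms $q_\alpha:A_\alpha^\Gamma\to A_\alpha$ which fix the constants and extend one another. Let $\beta<\alpha$ be successors, and suppose that $f\in A_\beta^\Gamma$ and $a\in A_\alpha$ satisfy $f\wedge a=0$. The supremum $s=\bigvee_kf(k)$ exists in $A_\beta$, and $s\wedge a=0$ by regularity. Since $q_\beta(f)\le s$, we get $q_\beta(f)\wedge a=0$.

By Remark 1(a), the union of the earlier $q_\beta$ and the identity of $A_\alpha$ have a common extension to the subalgebra generated by their domains. This extension is equivariant, and the injectivity of $A_\alpha$ extends it to $q_\alpha$. Every $f\in B^\Gamma$ belongs to some $A_\alpha^\Gamma$. So $B$ is an equivariant retract of the injective algebra $B^\Gamma$, which proves 3.2.6).

**3.2.7)** *Every homeomorphism $h$ of $K$ is locally in $\Gamma$.*

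Otherwise there is a nonzero $b\in B$ such that $h^{-1}t\ne g^{-1}t$ for all $t\in b$ and $g\in\Gamma$. Write $\Gamma$ as an increasing union of finite sets $F_n$. The compact set $\{(h^{-1}t,g^{-1}t):t\in b,\ g\in F_n\}$ misses the diagonal. So there is a pattern $(a_{n,j})$ with
$$b\wedge ha_{n,j}\wedge ga_{n,j}=0\qquad\text{for all } n,\ j\text{ and }g\in F_n. \tag{3}$$
Choose $\alpha,\zeta$ such that $b\in A_\alpha$ and this pattern is $\sigma_{\alpha,\zeta}$.

The limit ordinals $\gamma>\alpha$ with $hA_{<\gamma}=A_{<\gamma}$ form a closed unbounded subset of $\lambda$. It contains $\Lambda_\delta$ for some $\delta\in S_{\alpha,\zeta}$. This $\delta$ is active, and we use the notation introduced for it. In particular, $hD_n=D_n$ for every $n$.

The element $h^{-1}b\wedge z$ is basic of level $0$, so $b\wedge hz\ne0$. By regularity and 3.2.2), $b\wedge hz$ has a reduct $r=a\wedge z_F$ in $A_\delta$ which is basic of some level $n$ with $F\subset F_n$. Since $b\wedge hz\le b\wedge he_n\in A_\delta$, we have
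$$r\le b\wedge he_n . \tag{4}$$

In particular $a$ meets $b$. Choose $j$ with $c=a\wedge b\wedge ha_{n,j}\ne0$, and put
$$c'=c\wedge\neg hy_{n,j}\wedge\bigwedge_{i\ne j}(y_{n,i})_F .$$
Since $h$ preserves $A_{<\gamma}$ for all $\gamma\in\Lambda_\delta$, the element $\neg hy_{n,j}$ is full over $A_{<\beta_{n,j}}$. It also belongs to $A_{<\gamma}$ for the next $\gamma\in\Lambda_\delta$. As $c\in D_n$, 3.2.1) gives $0\ne c'\in D_{n+1}$.

Let $g\in F$. By (3) we have $c\le\bigvee_{i\ne j}ga_{n,i}$, and so $c'\le ge_n$. Thus $c'\wedge z_F$ is basic of level $n+1$, and it lies below $r$. On the other hand, $c'\le ha_{n,j}\wedge\neg hy_{n,j}$, so $c'\wedge he_n=0$. This contradicts (4), and proves 3.2.7).

*Conclusion.* Put $R=C_\infty(K)$, with $\Gamma$ acting by composition. The regular embedding of the band algebra of $E$ in $B$ induces a regular embedding of the universal completion of $E$ in $R$. If $\kappa=\aleph_0$, then $B$ satisfies the countable chain condition, so $R$ is super Dedekind complete.

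Recurrence gives ergodicity. If $g\ne1$, then its fixed point set is clopen, and hence belongs to some $A_\alpha$. This set is disjoint from $y_\alpha\wedge\neg gy_\alpha$, which is full over $A_\alpha$, so it is empty. This proves (a).

If (b) fails, there are a positive order continuous functional $\varphi$ on an ideal and $u\ge0$ with $\varphi(u)=1$. Then $m(b)=\varphi(\chi_bu)$ is a countably additive probability on $B$. The algebra $\mathbb F_0$ is countable, atomless and regular in $B$. Below its $n$-th nonzero element, $n\geq 0$, choose a nonzero $d_n\in\mathbb F_0$ with $m(d_n)<2^{-n-2}$. Then $\bigvee_nd_n=1$ in $B$, while $\sum_nm(d_n)<1$. This proves (b).

By 3.2.6), the identity of $B$ extends to a $\Gamma$-equivariant retraction $\mathcal P(K)\to B$. It is natural by 3.2.7) and Proposition 2.2. Theorem 3.1 now gives (c). □

**Remark 2.** Property (c) fails for $L^0[0,1]$. Let a countable nonamenable group $G$ act on $[0,1]$ by an essentially free measure preserving action, for instance a Bernoulli shift. The action on $L^0[0,1]$ is free by Remark 1(b). If HB$(G,L^0[0,1])$ held, the operator $M$ from the second half of the proof of Theorem 3.1 would give the invariant mean $\varphi\mapsto\int M(\varphi(\cdot)1)$ on $G$.

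We now prepare the example with the $d$-property. Regard $\Omega=\{0,1\}^{\mathbb N}$ as a compact group. Let $\Delta_n$ be the subgroup supported on the first $n$ coordinates, and put $\Delta=\bigcup_n\Delta_n$. Translates are taken by elements of $\Delta$, and cylinders are determined by initial segments.

A *cube* is the range $C$ of a map $\iota(\varepsilon)=x+\sum_n\varepsilon_nd_n$, $\varepsilon\in\Omega$, where $x\in\Omega$ and the $d_n\in\Delta\setminus\{0\}$ have successive supports. The map $\iota$ is a homeomorphism onto $C$. It preserves congruence modulo $\Delta$ in both directions, and it takes cubes to cubes. Two translates of $C$ are equal or disjoint. Put $[C]=C+\Delta$. A *piece* of $C$ is a nonempty intersection $p$ of a translate of $C$ with a cylinder. It is a cube, and $[p]=[C]$.

A *fusion* consists of nonempty closed sets $p_n$ and elements $d_n\in\Delta\setminus\{0\}$ such that $p_{n+1}\cup(p_{n+1}+d_n)\subset p_n$, and $p_{n+1}$ lies in a cylinder which fixes every coordinate in the support of $d_n$. The $d_n$ then have successive supports. Together with the point of $\bigcap_np_n$, they determine a cube contained in every $p_n+H_n$, where $H_n=\langle d_0,\dots,d_{n-1}\rangle$.

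The following thinning arguments are of a kind familiar from $E_0$-forcing (see [10, 16]).

**Lemma 3.3.** (i) *Let $\mathcal P$ be a nonempty family of cubes, closed under taking pieces. Let $\mathcal D_0,\mathcal D_1,\ldots\subset\mathcal P$ be dense, meaning that each member of $\mathcal P$ contains a member of each $\mathcal D_k$. Then there is a cube each of whose translates is covered by finitely many members of each $\mathcal D_k$.*

(ii) *Let $C$ be a cube, $N\subset\mathbb N$ an infinite set and $f_n:\Omega\to[-1,1]$ Borel functions. There are a cube $C'\subset C$ and an infinite $N'\subset N$ such that each $f_n$ is continuous on each translate of $C'$, and $(f_n)_{n\in N'}$ converges pointwise on $[C']$.*

(iii) *Let $C$ be a cube and $\psi:\Omega\to\Omega$ a Borel map. There is a cube $C'\subset C$ such that $x,\psi(x)\in[C']$ implies $\psi(x)-x\in\Delta$.*

P r o o f. (i) We build a fusion in $\mathcal P$. Given $p_n$, choose $d_n\ne0$ with $p_n+d_n=p_n$. By shrinking finitely many times, find a sufficiently small $p_{n+1}\subset p_n$ such that $p_{n+1}+d$ lies in a member of $\mathcal D_k$ for all $k\le n$ and $d\in H_{n+1}+\Delta_n$. The resulting cube is as required.

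(ii) Collect the translates of $f_n$ into one map, and parametrize $C$. It then suffices to find a cube on which given Borel maps $\varphi_n:\Omega\to Q$, with $Q$ compact metric, are continuous and converge along an infinite subset of $N$. By (i), applied to cylinders, every dense $G_\delta$ set contains a cube. So we may assume that the $\varphi_n$ are continuous. Replacing $\varphi_n(x)$ by $(\varphi_n(x+d))_{d\in\Delta}$, we may also assume that $\Delta$ acts on $Q$ by homeomorphisms and that the $\varphi_n$ are equivariant.

The limits of sequences $(x_k,\varphi_{n_k}(x_k))$, with $n_k\to\infty$ in $N$, form a nonempty closed invariant subset of $\Omega\times Q$. Let $Z$ be a minimal nonempty closed invariant subset of it. If $O\subset Z$ is nonempty and relatively open, then finitely many translates of $O$ cover $Z$. Hence $O$ meets $dO$ for some $d\neq0$. Also, since $Z$ projects onto $\Omega$, the projection of $O$ has nonempty interior by Baire's theorem.

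Start with $O_0=Z$. Given $O_k$, choose $d_k\ne0$ and a nonempty relatively open $O$ with $O\cup d_kO\subset O_k$. Shrink $O$ so that its projection lies in a cylinder fixing the support of $d_k$, and so that $O\subset\Omega\times W_k$, where $W_k$ is open and $\operatorname{diam}(dW_k)<2^{-k}$ for all $d\in H_{k+1}$. Let $V$ be the interior of the projection of $O$. Since $V\times W_k$ meets $Z$, there is $n_k\in N$, larger than the earlier ones, with $V'=V\cap\varphi_{n_k}^{-1}(W_k)\neq\emptyset$. Put $O_{k+1}=O\cap(V'\times Q)$.

The closures of the projections of the $O_k$, with the $d_k$, form a fusion. Let $y=\iota(\varepsilon)$ be a point of its cube, and put $s_k=\sum_{i\le k}\varepsilon_id_i$. Then $\varphi_{n_k}(y)\in s_k\overline{W_k}$. The sets $s_kO_{k+1}$ decrease, so the sets $s_kW_k$ meet pairwise. Thus $(\varphi_{n_k}(y))_k$ is a Cauchy sequence.

(iii) Let $\iota$ parametrize $C$. Consider the pairs $(\varepsilon,\varepsilon')$ such that $\psi(\iota(\varepsilon)+d)-\iota(\varepsilon')\in\Delta$ for some $d\in\Delta$. They form a Borel set with countable vertical sections, hence a meagre set. Cover it by an increasing sequence of symmetric closed nowhere dense sets $T_n$.

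Recursively choose distinct words $u_n^0,u_n^1$ of equal length as follows. For all words $s,s'$ of the same length as $u_0^0\cdots u_{n-1}^0$, the product of the cylinders given by $su_n^0$ and $s'u_n^1$ must miss $T_n$. The concatenations $u_0^{\eta_0}u_1^{\eta_1}\cdots$ form a cube. Two incongruent points of it differ in infinitely many blocks, so their pair lies in no $T_n$. Let $C'$ be the image of this cube under $\iota$. □

Jensen's principle ◇ asserts that there are sets $S_\alpha\subset\alpha$, $\alpha<\omega_1$, such that $\{\alpha:S\cap\alpha=S_\alpha\}$ is stationary for every $S\subset\omega_1$. It holds in the constructible universe and implies the continuum hypothesis (see [8]).

**Theorem 3.4.** *Assume ◇. There is a super Dedekind complete vector lattice $R$ with the $d$-property which satisfies* (a), (b) *and* (c) *of Theorem 3.2, with $\Gamma=\Delta$.*

P r o o f. We construct cubes $C_\alpha$ and infinite sets $N_\alpha\subset\mathbb N$, for $\alpha<\omega_1$, starting from $C_0=\Omega$ and $N_0=\mathbb N$. For $\beta<\alpha$ we require that finitely many translates of $C_\beta$ cover $C_\alpha$, and that $N_\alpha\setminus N_\beta$ be finite.

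A translate of $C_\alpha$ then meets each piece of $C_\beta$ in a relatively open set. Also, each piece of $C_\beta$ meets some translate of $C_\alpha$. So each piece of $C_\beta$ contains a piece of $C_\alpha$, and each piece of $C_\alpha$ contains a smaller one lying in a translate of $C_\beta$.

Let $\mathcal P_\alpha$ be the family of pieces of the $C_\beta$, $\beta<\alpha$. Indexing the pieces by $\omega_1\times\omega$, we obtain from ◇ a guess $\mathcal A_\alpha\subset\mathcal P_\alpha$ at each stage. For every $\mathcal A\subset\mathcal P_{\omega_1}$, the guess equals $\mathcal A\cap\mathcal P_\alpha$ for stationarily many $\alpha$. List all pairs $((f_n),\psi)$ as in Lemma 3.3, with indices $0<\alpha<\omega_1$.

At stage $\alpha$, the members of $\mathcal P_\alpha$ lying in a translate of $C_\beta$ form a dense family for each $\beta<\alpha$. Apply Lemma 3.3(i) to these families, and also to $\mathcal A_\alpha$ if it is dense. Then apply (ii) and (iii) to the $\alpha$-th pair, starting with an infinite set almost contained in all earlier $N_\beta$. This gives $C_\alpha$ and $N_\alpha$.

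Call a Borel set *null* iff it misses some $[C_\alpha]$. The null sets form a translation invariant σ-ideal. Let $B$ be the quotient algebra, and let $R$ be the lattice of real Borel functions modulo null sets. No piece is null. Every non-null Borel set contains a piece, because its indicator is continuous on the translates of some $C_\alpha$. It follows that $B$ is atomless and that $\Delta$ acts ergodically. The action is free, since the $\Delta_n$-translates of a cylinder $c_n$ of length $n$ partition $\Omega$.

Given a maximal antichain of $B$, let $\mathcal A$ be the family of pieces whose classes lie below one of its members. It is dense in $\mathcal P_{\omega_1}$. So $\mathcal A\cap\mathcal P_\alpha$ is dense in $\mathcal P_\alpha$ for a closed unbounded set of $\alpha$, and it is guessed at one of them. Then countably many members of $\mathcal A$ cover $[C_\alpha]$, and the antichain is countable. Thus $B$ is complete, and $R$ is super Dedekind complete with band algebra $B$. Let $K$ be the Stone space of $B$.

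Let $a_{i,j}\downarrow_j0$ in $R$. Choose $\alpha$ such that Borel representatives of these elements are continuous on the translates of $C_\alpha$ and decrease pointwise to $0$ on $[C_\alpha]$. By Dini's theorem there are $k(i)$ with $a_{i,k(i)}\le1$ on $C_\alpha+\Delta_i$. Then $\sup_ia_{i,k(i)}$ is finite on $[C_\alpha]$. This is the $d$-property.

Every sequence in $B$ converges almost everywhere along $N_\alpha$ for all large $\alpha$, and the limit does not depend on $\alpha$. This defines a Boolean homomorphism $\operatorname{Lim}:B^{\mathbb N}\to B$. It commutes with $\Delta$, fixes constants, and ignores changes in finitely many terms.

A countably additive probability on the atomless algebra $B$ would admit an independent sequence of elements of measure $1/2$. Such a sequence has no convergent subsequence. So there is no such probability, and (b) follows as before.

Take any retraction $\pi_*:\mathcal P(K)\to B$, by Remark 1(a). Then
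$$\pi_n(Y)=\bigvee_{d\in\Delta_n}d\big(c_n\wedge\pi_*(dY)\big)$$
is a $\Delta_n$-equivariant retraction. Hence $\pi(Y)=\operatorname{Lim}_n\pi_n(Y)$ is a $\Delta$-equivariant retraction.

Finally, let $h$ be an automorphism of $B$. Representatives of the images of the sets $\{x:x_n=1\}$ define a Borel map $\psi$ such that $h$ is induced by $Y\mapsto\psi^{-1}(Y)$. Suppose that $\psi$ was treated at stage $\alpha$. Both $[C_\alpha]$ and $\psi^{-1}([C_\alpha])$ have null complement, so $\psi(x)-x\in\Delta$ almost everywhere. Thus $h$ is locally in $\Delta$. Proposition 2.2 and Theorem 3.1 give (c). □

We do not know whether Theorem 3.4 can be proved in ZFC.

## 4. Applications to Optimization Problems

In this section $R$ is a lattice given by Theorem 3.2 or Theorem 3.4, and $G$ is any group acting on it with amenable stabilizers. Let $X$ be a $G$-space. The deductions use the standard cone construction (see [4, 18]). Algebraic interiors are taken in the whole space; with relative interiors, the same proofs give operators on the corresponding linear spans.

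**Lemma 4.1.** *Let $A\subset X\times R$ be convex and invariant. Suppose that $0$ is an algebraic interior point of its projection on $X$, and that $(0,y)\in A$ implies $y\ge0$. Then there is an equivariant linear $L$ with $L(x)\le y$ for all $(x,y)\in A$.*

P r o o f. The convex cone $\bigcup_{t>0}tA$ has a nonempty fibre over each $x$. If $y$ lies over $x$ and $y'$ over $-x$, then $y+y'\ge0$. So the fibre over $x$ has an infimum $p(x)$. The map $p$ is sublinear and equivariant, and HB$(G,R)$ applies. □

For $U:D(U)\to R$ and a linear $L$, put $U^c(L)=\bigvee\{L(x)-U(x):x\in D(U)\}$ when this supremum exists.

**Theorem 4.2** (Duality and sandwich theorem). *Let $U,V$ be convex equivariant $R$-valued functions on convex invariant sets $D(U),D(V)\subset X$. Suppose that $0$ is an algebraic interior point of $D(U)-D(V)$, and that*
$$r=\bigwedge\{U(x)+V(x):x\in D(U)\cap D(V)\}$$
*exists. Then there is an equivariant linear $L$ with $-U^c(L)-V^c(-L)=r$. If $r\ge0$ and $u_0=U^c(L)$, then $L-u_0\le U$ on $D(U)$ and $L-u_0\ge-V$ on $D(V)$.*

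*Moreover, $L$ is order continuous under the following two conditions:*

4.2.1) *$X$ is a super Dedekind complete vector lattice with the $d$-property;*

4.2.2) *there is $\bar x\in D(V)$ such that, for each $v\in X^+$, the function $U$ is defined and bounded above on $\bar x+\delta[-v,v]$ for some $\delta>0$.*

P r o o f. The element $r$ is the infimum of an invariant set, so it is invariant. Apply Lemma 4.1 to the set of pairs $(x_1-x_2,y)$ with $y\ge U(x_1)+V(x_2)-r$. We get
$$L(x_1-x_2)\le U(x_1)+V(x_2)-r,\qquad x_1\in D(U),\ x_2\in D(V). \tag{5}$$
Hence $U^c(L)$ and $V^c(-L)$ exist, and their sum is at most $-r$. Testing both suprema at the same point gives the reverse inequality. The sandwich inequalities follow.

Under 4.2.2), inequality (5) with $x_2=\bar x$ shows that $L$ is order bounded. Under 4.2.1), it is then order continuous. □

**Theorem 4.3** (Kuhn-Tucker theorem). *Let $G$ act on a vector lattice $W$, let $D\subset X$ be convex and invariant, and let $U_0:D\to R$ and $H:D\to W$ be convex and equivariant. Suppose that $0$ is an algebraic interior point of $H(D)+W^+$, and that $U_0$ attains a least value on $\{x\in D:H(x)\le0\}$ at $x_0$. Then there is a positive equivariant linear $L_0:W\to R$ such that*
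$$U_0(x_0)+L(H(x_0))\le U_0(x_0)+L_0(H(x_0))\le U_0(x)+L_0(H(x))$$
*for all $x\in D$ and all positive linear $L:W\to R$. If $W$ is super Dedekind complete and has the $d$-property, then $L_0$ is order continuous.*

P r o o f. The least value $U_0(x_0)$ is invariant. Apply Lemma 4.1 to the set of $(w,y)\in W\times R$ such that $w\ge H(x)$ and $y\ge U_0(x)-U_0(x_0)$ for some $x\in D$. Denote the resulting operator by $-L_0$. Then
$$U_0(x_0)\le U_0(x)+L_0(H(x))+nL_0(w)$$
for all $x\in D$, $w\in W^+$ and $n\in\mathbb N$. Since $R$ is Archimedean, $L_0$ is positive. Taking $w=0$ and $x=x_0$ gives $L_0(H(x_0))=0$, and both inequalities follow. The last assertion holds because positive operators are order bounded. □
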